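# The Universal Imitation Bound as a One-Step Inequality

Claude

*Autonomous unpublished manuscript*

Ortega's universal imitation theorem concerns an agent that samples its actions from a Solomonoff mixture and learns only from what the world writes. It bounds the agent's expected cumulative divergence from the world's counterfactual actions by $r\log(1/w)$. Here $w$ is the prior weight of the world, and $r$ bounds the odds that an action is demanded rather than demonstrated. The original proof decomposes the likelihood of the observations, extracts a bound on the demonstrated actions, and transfers it to the demanded ones. This paper gives a direct proof. The divergence incurred so far, plus $r$ times the negative log posterior of the world, never increases in expectation, and checking this takes one application of Bayes' rule and one line of arithmetic. We recover the whole theorem with the same constant, including semimeasure hypotheses, actions of variable length, and history-dependent gates.

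Keywords: universal imitation, Solomonoff induction, potential functions, causal interventions.

## 1. Introduction

Guarantees for Bayesian mixtures are usually proved globally. One bounds the log-likelihood ratio of the entire data sequence by dominance, then distributes the bound over individual predictions by the chain rule [4, 10]. Ortega [6] takes this route to his universal imitation theorem. In his setting the route is indirect, because the actions being scored are absent from the likelihood, while the demonstrations that inform them lie inside longer observations. The demonstrations must be cut out, bounded, and exchanged for the agent's actions. Is this detour necessary?

There is also a local way to analyze a Bayesian learner: track the potential $\Phi$, the negative log posterior weight of the true hypothesis, and charge each error to its expected decrease [8, 9]. We show that this classical method removes the detour.

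**The argument in brief.** Consider an action slot at which the agent's distribution has divergence $\Delta$ from the world's. With probability $\rho$ the agent writes. It then incurs $\Delta$, and $\Phi$ stays where it is. With probability $1-\rho$ the world writes, and $\Phi$ falls by $\Delta$ on average. If $\rho\le r(1-\rho)$, the expected cost is at most $r$ times the expected fall. Outside the slots, $\Phi$ does not rise on average. Since $\Phi$ starts at no more than $\log(1/w)$ and is never negative, the expected total cost is at most $r\log(1/w)$.

**Contributions.**

- **A direct proof:** We prove Theorem 3 of [6] from a one-step inequality. The bound needs no transfer lemma, no intermediate bound on demonstrations, and no decomposition of observation tokens.
- **The full statement:** We obtain both the exact identity and the bound with its original constant. The argument also covers interactions in which the agent stops or acts only finitely often.

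Sections 2 and 3 restate the model. The proof is in Section 4.

## 2. Setup and the Intervention Posterior

**Generators and prior.** Let $\Sigma$ be a finite alphabet. A *generator* $\nu$ assigns to each $y\in\Sigma^*$ numbers $\nu(x\mid y)\ge0$ with $\sum_{x\in\Sigma}\nu(x\mid y)\le1$. The missing mass is the probability of stopping, and $\nu$ is a *measure* if no mass is ever missing.

Fix a countable family $(\nu_p)$ of generators and weights $w(p)>0$ with $\sum_p w(p)\le1$. In [6] the family lists all generators with lower-semicomputable one-step rules. The world is a measure $\mu=\nu_{p_\mu}$ in the family. As in the proof of [6, Lemma 2], put
$$C_\mu:=-\log w(p_\mu).$$
All logarithms are natural.

**Histories and the gate.** A *history* $h=(\gamma_j,x_j)_{j\le n}$ records symbols together with their authors. At position $k$, a *gate* draws $\gamma_k\in\{0,1\}$ from a fixed distribution that depends on the preceding history. If $\gamma_k=1$, the agent writes $x_k$. If $\gamma_k=0$, the world draws $x_k\sim\mu(\cdot\mid x_{<k})$.

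Each $\nu_p$ reads only the symbols of a history (it is *primitive*, in the terminology of [6]), so we write $\nu_p(x\mid h)$ for $\nu_p(x\mid x_{\le n})$. For a string $z$, we write $hz$ for $h$ followed by $z$, with $z$ marked as world-written.

**Action tokens.** To draw a token from $\nu$ after $h$, set the gate to 1, let $\nu$ emit symbols, and run the gate on them until it returns 0. A token $z=z_1\cdots z_m$ has probability
$$\nu(z\mid h)=G(z\mid h)\prod_{j=1}^m\nu(z_j\mid hz_{<j}).\tag{1}$$
Here $G(z\mid h)$ is the probability that the gate, so started and fed $z$, first returns 0 just after $z_m$. This factor does not depend on $\nu$. The tokens form a countable set $\mathcal A$, on which (1) has total mass at most 1. We regard $\mathcal A$ and $\Sigma$ as disjoint.

**Posterior and mixture.** The *intervention posterior* [6, 7] scores only world-written symbols:
$$w(p\mid h)\;\propto\;w(p)\prod_{j\le n:\ \gamma_j=0}\nu_p(x_j\mid x_{<j}),\qquad\sum_p w(p\mid h)=1.\tag{2}$$
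This is equation (6) of [6] written symbol by symbol, since gate factors are common to all $p$ and cancel. For a symbol or a token $z$, the mixture predicts
$$M(z\mid h):=\sum_p w(p\mid h)\,\nu_p(z\mid h).$$
By (2), agent-written symbols leave the posterior unchanged. A world-written symbol or token with $M(z\mid h)>0$ changes it by Bayes' rule:
$$w(p\mid hz)=w(p\mid h)\,\frac{\nu_p(z\mid h)}{M(z\mid h)}.\tag{3}$$
For tokens, the factor $G(z\mid h)$ cancels in the ratio.

**Divergence.** For a probability distribution $P$ and a subprobability distribution $Q$ on a countable set, let
$$D_{\mathrm{KL}}(P\|Q):=\sum_{z:\,P(z)>0}P(z)\log\frac{P(z)}{Q(z)}.$$
The inequality $\log u\ge1-1/u$ shows that this is well defined and nonnegative. Assigning the missing mass of $Q$ to a stop outcome, as in [6], does not change its value.

## 3. Interaction with Action Slots

### 3.1. Schedules and targets

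**Definition 1 (Schedule and targets).** A *schedule* is a random sequence of positions $k_1<k_2<\cdots$ at which disjoint *slots* begin, each holding one token. Let $h_i$ be the history before position $k_i$. The *target* $\dot a_i$ is the token that the world would write in slot $i$. Given $h_i$, its law is $\mu(\cdot\mid h_i)$, a probability distribution on $\mathcal A$.

This is the token $\dot a^{(k_i)}$ of [6, Definitions 3–5]. It is called a *third-party action* when the world writes the slot and a *counterfactual action* otherwise.

**Assumption 1 (Randomized assignment).** Each slot $i$ satisfies two conditions.

- *The author is chosen by a coin.* Given $h_i$, the bit $\gamma_{k_i}$ is independent of $\dot a_i$ and equals 1 with probability $\rho_i\in(0,1)$, where $\rho_i$ is a function of $h_i$.
- *The author keeps the slot.* If $\gamma_{k_i}=0$, the world fills the slot with $\dot a_i$. If $\gamma_{k_i}=1$, the agent fills it by sampling from $M(\cdot\mid h_i)$.

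Ortega also requires that world-written material separate the slots and that the agent receive infinitely many of them. We need neither condition. Sums range over the slots that occur, and absent terms are zero.

**Deviation measures.** The divergence at slot $i$ is
$$\Delta_i:=\mathbb E\left[\log\frac{\mu(\dot a_i\mid h_i)}{M(\dot a_i\mid h_i)}\;\middle|\;h_i\right]=D_{\mathrm{KL}}\big(\mu(\cdot\mid h_i)\,\big\|\,M(\cdot\mid h_i)\big),\tag{4}$$
with both distributions taken on $\mathcal A$. If $i_1<i_2<\cdots$ are the slots assigned to the agent, its $t$-th action–target divergence is
$$D_t:=D_{\mathrm{KL}}\big(\mu(\cdot\mid h_{i_t})\,\big\|\,M(\cdot\mid h_{i_t})\big)=\Delta_{i_t}.\tag{5}$$
The history $h_{i_t}$ is written $\underline{\hat ao}_{\le t}$ in [6].

### 3.2. An observation on the model

**Symbols outside slots are unbiased.** Given that the world writes $x_k$ after history $h$ and outside every slot, $x_k$ has law $\mu(\cdot\mid h)$. This is immediate when the schedule does not look ahead, and [6] relies on it tacitly when discarding the non-action parts of an observation.

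It also holds for every schedule allowed above. Let $E$ be the event that the world writes $x_k$ after $h$. Given $E$, the symbol has law $\mu(\cdot\mid h)$. The part of $E$ on which $k$ lies in a slot is the disjoint union, over $i$ and over factorizations $h=gu$, of the events
$$\{h_i=g,\ \ \gamma_{k_i}=0,\ \ u\text{ is a proper prefix of }\dot a_i\}.$$
On such an event, $x_k$ is the symbol that follows $u$ in a token drawn from $\mu(\cdot\mid g)$. By the construction of tokens, its law is again $\mu(\cdot\mid gu)=\mu(\cdot\mid h)$. Removing these events from $E$ therefore leaves the law unchanged.

## 4. Universal Imitation by a Potential

### 4.1. The potential

Define
$$\Phi(h):=-\log w(p_\mu\mid h)\;\ge\;0.$$
This is at most $C_\mu$ at the empty history, and it does not change when the agent writes. It is finite at every history of positive probability, because each world-written symbol in such a history has positive probability under $\mu$.

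**Lemma 1 (Expected decrease).** *Suppose $\Phi(h)<\infty$. Let $Z$ be $\Sigma$ or $\mathcal A$, and suppose $\mu(\cdot\mid h)$ has total mass 1 on $Z$. Then, with the divergence taken on $Z$,*
$$\mathbb E_{z\sim\mu(\cdot\mid h)}\big[\Phi(hz)\big]=\Phi(h)-D_{\mathrm{KL}}\big(\mu(\cdot\mid h)\,\big\|\,M(\cdot\mid h)\big)\;\le\;\Phi(h).$$

*Proof.* If $\mu(z\mid h)>0$, then $M(z\mid h)>0$, and (3) with $p=p_\mu$ gives
$$\Phi(hz)=\Phi(h)-\log\frac{\mu(z\mid h)}{M(z\mid h)}.$$
Average over $z$. The divergence is finite because $\Phi(hz)\ge0$. □

### 4.2. The bound on actions

**Theorem 2 (Ortega's universal bound on actions [6, Theorem 3]).** *Under Assumption 1,*
$$\sum_{t\ge1}\mathbb E[D_t]=\mathbb E\left[\sum_{i:\,\gamma_{k_i}=1}\Delta_i\right]=\mathbb E\left[\sum_{i:\,\gamma_{k_i}=0}\frac{\rho_i}{1-\rho_i}\,\Delta_i\right].\tag{6}$$
*If moreover $0\le r<\infty$ and $\rho_i/(1-\rho_i)\le r$ almost surely for all $i$, then*
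$$\sum_{t\ge1}\mathbb E[D_t]\le r\,C_\mu.\tag{7}$$

*Proof. The identity.* All terms are nonnegative, so sums and expectations commute. The first equality is (5). For the second, conditioning on $h_i$ shows that slot $i$ contributes $\mathbb E[\rho_i\Delta_i]$ to each side.

*The bound.* We account for each slot at its first position. Let $c_k:=\Delta_i$ if $k=k_i$ and $\gamma_k=1$, and let $c_k:=0$ at all other positions. Let $H_k$ be the history through position $k$, extended to the end of the slot if $k$ lies in a world-written slot. Thus $H_0$ is empty. If the interaction stops, $H_k$ stays at the final history. We claim that for every $k\ge1$,
$$\mathbb E\big[c_k+r\Phi(H_k)\big]\le\mathbb E\big[r\Phi(H_{k-1})\big].\tag{8}$$
There are three cases.

- *Slot $i$ begins at $k$.* Condition on $h_i=h$, where $h$ has length $k-1$, so that $H_{k-1}=h$. By Assumption 1 and Lemma 1, the conditional mean of $c_k+r\Phi(H_k)$ is
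$$\rho_i\big(\Delta_i+r\Phi(h)\big)+(1-\rho_i)\,r\big(\Phi(h)-\Delta_i\big)=r\Phi(h)+\big(\rho_i-r(1-\rho_i)\big)\Delta_i\le r\Phi(h).$$
- *The world writes $x_k$ outside every slot.* Condition on this event and on $H_{k-1}=h$. Then $c_k=0$ and $H_k=hx_k$, with $x_k\sim\mu(\cdot\mid h)$ by Section 3.2. By Lemma 1, the conditional mean is at most $r\Phi(h)$.
- *Otherwise,* $c_k=0$ and $H_k$ adds no world-written symbol to $H_{k-1}$, so $\Phi(H_k)=\Phi(H_{k-1})$.

This proves (8). Hence $\mathbb E[c_1+\cdots+c_n+r\Phi(H_n)]$ is nonincreasing in $n$. It starts at $r\Phi(H_0)\le rC_\mu$, and $\Phi\ge0$, so $\sum_k\mathbb E[c_k]\le rC_\mu$. Since $\sum_k c_k=\sum_t D_t$, this is (7). □

### 4.3. Mistake bounds

For completeness we record the behavioral consequence. The deduction is Ortega's [6, Corollary 4].

**Corollary 3 (Finite mistakes).** *Assume the hypotheses of (7), and let $\varepsilon>0$. The expected number of agent-written slots at which the agent's distribution, completed by a stop outcome, is more than $\varepsilon$ from the target's in total variation is at most $rC_\mu/(2\varepsilon^2)$. If every target law is a point mass, the expected number of actions that differ from their targets is at most $rC_\mu$. In each case the number is almost surely finite.*

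*Proof.* Pinsker's inequality [3] states that $2\,\mathrm{TV}(P,Q)^2\le D_{\mathrm{KL}}(P\|Q)$ for probability distributions $P,Q$, where $\mathrm{TV}(P,Q)=\frac12\sum_z|P(z)-Q(z)|$. So every slot counted in the first claim has $D_t\ge2\varepsilon^2$. For a point-mass target, an agent assigned slot $i$ errs with conditional probability $1-M(\dot a_i\mid h_i)\le-\log M(\dot a_i\mid h_i)=\Delta_i$. In both cases, sum over the agent's slots and apply Theorem 2. □

## 5. Discussion

**What has been removed.** The proof of the bound in [6] has four stages:

1. Transfer the sum from agent-written to world-written slots.
2. Replace each divergence there by a realized log-likelihood ratio.
3. Split every observation token recursively at its embedded actions, apply a chain rule to the resulting random number of sub-blocks, and discard the non-action terms.
4. Apply a second chain rule across observation tokens, and invoke dominance.

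Along the way it passes to the limit in three different counters: slots, observation tokens, and agent actions.

Here Lemma 1 does the work of the second stage, and dominance is reduced to the fact that a posterior weight is at most 1. The remaining steps are replaced by the monotonicity of one sequence, indexed by position in the stream. Observation tokens never appear. The identity (6) is proved by the same conditioning as Ortega's transfer lemma, but the bound no longer passes through its reweighted sum.

**Where the assumptions enter.** The intervention rule keeps $\Phi$ fixed while the agent writes. Independence of the coin and the target ensures that a demonstration lowers $\Phi$, on average, by exactly the divergence the agent would have incurred. The odds condition determines the sign of $\rho_i-r(1-\rho_i)$. Computability plays no part, and the proof of Theorem 2 never examines what the agent writes. An agent that stops, or never finishes a token, therefore needs no separate argument.

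**What is not claimed.** The theorem and the model are Ortega's, and the potential is classical. Our contribution is the direct derivation through (8). The proof in [6] is the only earlier proof of the theorem that we know of.

## 6. Related work

**Universal prediction.** Solomonoff [10] bounded the cumulative prediction error of a universal mixture in terms of the prior weight of the truth. Hutter [4] gives the relative-entropy argument for general alphabets, using the chain rule and dominance. Ortega's bound on third-party actions adapts that argument to interaction, with the intervention posterior of Ortega and Braun [7].

**Potential functions.** The closest source for our method is Poland [8, 9], who proves guarantees for Bayesian learners by bounding each expected error by the expected decrease of a nonnegative potential. The potential $\Phi$ and Lemma 1 are known from this treatment of passive prediction. The same potential is the point-mass case of the relative entropy used to analyze prediction with expert advice [5]. We apply it where cost and learning fall on opposite outcomes of a coin, and we read each demonstration in a single step so that its length is irrelevant.

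**Occasional feedback and transfer.** Label-efficient prediction [1] studies regret when outcomes are revealed only on randomly queried rounds. Cohen, Hutter, and Nanda [2] study a Bayesian imitator whose posterior updates only on the demonstrator's actions. Their agent acts conservatively and chooses when to query, so its guarantees differ from Theorem 2. Suwandi [11] transfers divergence bounds between policies using the chain rule and occupancy ratios, for approximations to normalized mixtures over a finite horizon.

## 7. Conclusion

At each action slot, the divergence the agent incurs if it must act equals the expected gain in the log posterior of the true world if it gets to watch. Acting is at most $r$ times as likely as watching, and the total gain available is at most $C_\mu$. The universal imitation bound follows by adding up this comparison along the stream.
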